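\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ts}{\theta^*}
\newcommand{\pg}{\pi_\gamma}
\newcommand{\tav}{\bar\theta_\gamma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\Op}{O_{\mathrm{pol}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Constant Step-Size SGD without Strong Convexity:\\ Complete Bias Expansions and Nearly Parametric Extrapolation}
\author{Claude}
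\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary bias of stochastic gradient descent (SGD) with constant step-size $\gamma$, for convex objectives that are smooth near their unique minimizer. The known expansions of this bias need an invertible Hessian at the minimizer. We remove this condition, provided that the noise acts in the flat directions. If the excess objective vanishes to finite order along every line through the minimizer, as it does for any analytic objective, then stationary expectations expand to all orders in powers of $\gamma^{1/K}$, for an explicit and optimal integer $K$. Otherwise, even the second moment has no expansion in powers of $\gamma$. As an application, for each $\delta>0$, a single Richardson-Romberg scheme estimates the minimizer with root mean squared error $O(n^{-1/2+\delta})$ on every problem of the first kind, without knowing how flat the objective is.
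\end{abstract}

\section{Introduction}

Many estimation problems amount to minimizing a convex function $f$ on $\R^d$ from noisy gradients. With a constant step-size $\gamma>0$, the Robbins-Monro algorithm \cite{RM} reads
\begin{equation}\label{eq:sgd}
\theta^{(\gamma)}_{k+1}=\theta^{(\gamma)}_k-\gamma G_{k+1}(\theta^{(\gamma)}_k),\qquad G_k=f'+\varepsilon_k ,
\end{equation}
where the $\varepsilon_k$ are independent and identically distributed (i.i.d.) centered random fields. The iterates form a Markov chain. Their time averages estimate the mean $\tav$ of an invariant distribution $\pg$, which in general differs from the minimizer $\ts$.

Dieuleveut, Durmus and Bach \cite[Theorems 4 and 7]{DDB} quantified this difference for strongly convex $f$. For regular functions $g$, they obtained
\begin{equation}\label{eq:ddb}
\pg(g)=g(\ts)+c_1(g)\gamma+O(\gamma^2),\qquad \tav=\ts+\gamma\Delta+O(\gamma^2),
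\end{equation}
so that the Richardson-Romberg combination $2\tav-\bar\theta_{2\gamma}$ has bias $O(\gamma^2)$. Later work added terms to \eqref{eq:ddb} and allowed dependent noise, but kept a linear restoring force at $\ts$. This is a real restriction, since $\Delta$ contains the factor $f''(\ts)^{-1}$. For a singular Hessian, the strongest result we know of is a limit law for the rescaled iterate, without a rate, for objectives that are separable or equally flat in all directions \cite{ZMM}.

Our aim is to determine for which smooth convex objectives an expansion exists, and to obtain it to every order. The contributions are the following.
\begin{itemize}
\item In Theorem~\ref{th:main}, we replace strong convexity in \eqref{eq:ddb} by a \emph{finite type} condition, which holds for every analytic convex function with a unique minimizer. We expand $\pg(g)$ to all orders in $\gamma^{1/K}$ and identify the smallest possible $K$. The objective may be non-separable, with different orders of flatness in different directions.
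\item In the same theorem, we show that finite type is necessary.
\item In Theorem~\ref{th:avg} and Corollary~\ref{cor:rr}, we bound the error of the averaged iterates and construct an extrapolated estimator with error $O(n^{-1/2+\delta})$ at every minimum of finite type.
\item In Section~\ref{sec:ex}, we compute leading coefficients, and give an example in which the bias is as large as the fluctuations of a single iterate.
\end{itemize}

\paragraph{Notations}
We write $|\cdot|$ for Euclidean norms, $\omega(x)=(1+|x|^2)^{1/2}$, $\|Z\|_p=(\E|Z|^p)^{1/p}$, and $\pi(g)=\int g\,\mathrm d\pi$. For a Euclidean space $E$, $\cS(E)$ is the set of $C^\infty$ functions on $E$ which, together with each of their derivatives, grow at most polynomially. A \emph{test function} is a Borel function on $\R^d$ of at most polynomial growth that is $C^\infty$ near $\ts$. The letters $c,C,q$ denote positive constants that may change from line to line and never depend on $\gamma$. A function of $x$ is $\Op(a)$ if it is bounded by $Ca\,\omega(x)^q$ for all $x$. Estimates are stated for $\gamma$ small enough, and the threshold may depend on the same quantities as the constants.

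\section{Main results}

\subsection{Setting}

\begin{assumption}\label{A1}
The function $f$ is convex and differentiable, has a unique minimizer $\ts$, and is $C^\infty$ in a neighborhood of $\ts$.
\end{assumption}

\begin{assumption}\label{A2}
The $G_k$ are i.i.d.\ jointly measurable random fields, independent of $\theta_0$, with $\E G_1(\theta)=f'(\theta)$. The law of $G_1(\theta)$ is weakly continuous in $\theta$. For each integer $p\ge2$ there is $C_p$ such that, for all $\theta$,
\[
\E|G_1(\theta)|^p\le C_p\big(1+|\theta-\ts|^{p-2}\ps{f'(\theta)}{\theta-\ts}\big).
\]
\end{assumption}

Let $M_l(\theta)=\E[G_1(\theta)^{\otimes l}]$ and $\cC(\theta)=\E[\varepsilon_1(\theta)^{\otimes2}]$.

\begin{assumption}\label{A3}
Each $M_l$ is $C^\infty$ in a neighborhood of $\ts$.
\end{assumption}

\begin{assumption}\label{A4}
We have $\ps{v}{\cC(\ts)v}>0$ for every nonzero $v\in\ker f''(\ts)$.
\end{assumption}

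The growth bound in \ref{A2} holds for bounded stochastic gradients. It also holds under the co-coercivity condition of \cite{DDB} if $G_1(\ts)$ has all moments, see Section~\ref{sec:noise}. Assumption~\ref{A4} is empty for strongly convex $f$. Some condition of this kind is needed for a characterization, because without noise the Dirac mass at $\ts$ is invariant for every $f$.

\paragraph{Type of the minimum}
For $j\ge2$, let
\[
W_j=\{v\in\R^d: f(\ts+tv)-f(\ts)=O(|t|^j)\text{ as }t\to0\}.
\]
Since $2f(\ts+t(v+v'))\le f(\ts+2tv)+f(\ts+2tv')$, these sets are linear subspaces. They decrease from $W_2=\R^d$. We say that $f$ has \emph{finite type} if $\bigcap_jW_j=\{0\}$. Under \ref{A1}, this is automatic when $f$ is analytic near $\ts$.

In the finite type case, let $m_1<\dots<m_r$ be the integers $j$ such that $W_j\ne W_{j+1}$. They are even because $\ts$ is a minimum. Let $E_i$ be the orthogonal complement of $W_{m_i+1}$ in $W_{m_i}$. Then $\R^d=E_1\oplus\dots\oplus E_r$, and we write $x_i$ for the component of $x$ in $E_i$. We set
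\[
m=m_r,\qquad K=\operatorname{lcm}(m_1/2,\dots,m_r/2).
\]
Thus $K=1$ exactly when $f''(\ts)$ is invertible.

\begin{example}[Quantile regression]
Let $Y=\ps{X}{\ts}+\zeta$, where $X$ is bounded, $\E[XX^\top]$ is invertible, and $\zeta$ is independent of $X$. Suppose that the distribution function $\Phi$ of $\zeta$ is $C^\infty$ and takes the value $\alpha\in(0,1)$ only at $0$. The quantile loss gives $G(\theta)=X(\mathbf 1\{Y\le\ps{X}{\theta}\}-\alpha)$. This field is bounded, its moments are smooth, and $\cC(\ts)=\alpha(1-\alpha)\E[XX^\top]$, so \ref{A1}--\ref{A4} hold. If the density of $\zeta$ vanishes at $0$, then $f''(\ts)=0$. This is the non-regular situation considered in \cite{Knight,ZMM}. If $\Phi(t)-\alpha\sim ct^{m-1}$, then $r=1$ and $K=m/2$.
\end{example}

\subsection{Summary and discussion of main results}

Under \ref{A1}--\ref{A4}, a minimum of finite type gives, for every $J$,
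\begin{equation}\label{eq:bias}
\tav=\ts+\sum_{j=1}^{J-1}\gamma^{j/K}\Delta_j+O(\gamma^{J/K}).
\end{equation}
The case $K=1$, $J=2$ is \eqref{eq:ddb}. For $K>1$, the combination $2\tav-\bar\theta_{2\gamma}$ cancels none of the terms with $j<K$, so other weights are needed. Since all the exponents in \eqref{eq:bias} are rational, one sequence of weights eventually cancels each of them, whatever $K$ is. For any $\delta\in(0,1/2)$, this gives an estimator $\hat\theta_n$, computed from $2n$ observations, such that
\begin{equation}\label{eq:rate}
\|\hat\theta_n-\ts\|_2=O(n^{-1/2+\delta}).
\end{equation}

For comparison, take $d=1$, $f(\theta)=(\theta-\ts)^m$ near $\ts$, and additive Gaussian noise $\varepsilon_k(\theta)=\xi_k$. The empirical risk minimizer solves $f'(\theta)=-n^{-1}\sum_{k\le n}\xi_k$, so its error has order $n^{-1/(2m-2)}$. This is $n^{-1/6}$ at a quartic minimum.

Two limitations should be kept in mind. First, the constant in \eqref{eq:rate} depends on the problem. There is thus no conflict with the local minimax bounds of \cite{CDLZ}, which compare $f$ with arbitrary nearby convex functions. Second, to reach all orders we assume all local derivatives and all moments, whereas \eqref{eq:ddb} needs only a few of each.

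\subsection{Related work}

Step-size expansions of invariant measures, and their use for extrapolation, go back to Talay and Tubaro \cite{TT} for discretized diffusions. For strongly convex SGD, Li, Lou, Richter and Wu \cite{LLRW} extend \eqref{eq:ddb} to two terms with remainder $O(\gamma^{5/2})$, and Sheshukova et al.\ \cite{Shesh} give finite-sample bounds for the extrapolated average. With Markovian noise, Huo, Chen and Xie \cite{HCX} expand the bias of linear recursions to all orders, and Allmeier and Gast \cite{AG} obtain the first order for nonlinear ones. A bias of order $\gamma^{1/2}$, and extrapolation with that exponent, appear in \cite{ZHCX} for nonsmooth contractions. In all these works the mean dynamics are exponentially stable.

For flat minima, Chen, Mou and Maguluri \cite{CMM} observed a non-Gaussian limit numerically. Wang et al.\ \cite{Wang} proved a one-dimensional approximation conditionally on two conjectures. The closest work to ours is by Zhang, Mao and Mukherjee \cite{ZMM}. They prove weak convergence of the rescaled invariant law when $f''(\theta)$ is comparable to $|\theta-\ts|^{m-2}I$, and also for separable problems. They allow Markovian noise, non-integer $m$ and singular noise covariances, which we do not. They obtain neither a rate nor correction terms, and it is the correction terms that extrapolation requires.

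Several of our tools come from elsewhere. The normal form in Lemma~\ref{lem:schulz} is due to Schulz \cite{Schulz}, and Bras \cite{Bras} uses similar rescalings for Gibbs measures. We analyze time averages through Poisson equations as in \cite{MST,DDB}, with perturbed test functions as in \cite{PSV}. Regularity of Poisson solutions with respect to a parameter was developed by Pardoux and Veretennikov \cite{PV}, and the coupling in Lemma~\ref{lem:poisson} is that of \cite{ATW}. Successive averaging over separated time scales is familiar from multi-temperature Langevin dynamics \cite{AMM}. Proposition~\ref{prop:mom} is a last-iterate bound of the kind proved in \cite{SZ,HLPR}. Its proof uses Moreau envelopes as Lyapunov functions, an idea found in \cite{DD}.

\section{Detailed analysis}

From now on we normalize $\ts=0$ and $f(0)=0$, and we often write $\theta_k$ for $\theta_k^{(\gamma)}$.

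\paragraph{Invariant distributions}
Let $R_\gamma$ be the Markov kernel of \eqref{eq:sgd}. It may have several invariant probability measures. We let $\pg$ denote any of them, and all estimates are uniform in this choice. The first step is to show that the chain stays where $f$ is of order $\gamma$, up to an arbitrarily small power.

\begin{proposition}\label{prop:mom}
Assume \ref{A1}--\ref{A2}. For small $\gamma$, $R_\gamma$ has an invariant probability measure. Fix $p\ge2$, $\delta>0$, $\beta\ge2$ and $\theta_0\in\R^d$. Then, for small $\gamma$,
\[
\pg(f^p)^{1/p}\le C\gamma^{1-\delta},\qquad \|f(\theta_k)\|_p\le C\gamma^{1-\delta}\quad\text{for }\gamma^{-2}\le k\le2\gamma^{-\beta}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: rough bounds.} Let $h(\theta)=\ps{f'(\theta)}{\theta}$. Convexity and uniqueness of the minimizer give $h\ge f\ge c\omega-C$. By \ref{A2} with $p=2$, we have $|f'|^2\le C(1+|f'||\theta|)$. Hence $|f'|\le C\omega$, and \ref{A2} gives, for every $p$,
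\begin{equation}\label{eq:growth}
\|G_1(\theta)\|_p\le C\omega(\theta).
\end{equation}
For an integer $p\ge2$, the Hessian of $\omega^p$ is $O(\omega^{p-2})$. Taylor's formula and \ref{A2} give, for small $\gamma$,
\[
R_\gamma\omega^p-\omega^p\le-p\gamma\omega^{p-2}h+C\gamma^2\omega^{p-2}(1+h)\le\gamma\omega^{p-2}(1-h)\le\gamma(C-c\omega^{p-1}).
\]
Therefore $R_\gamma^k\omega^p\le\omega^p+Ck$, and $\limsup_n n^{-1}\sum_{k<n}R_\gamma^k\omega^{p-1}\le C$ pointwise. The kernel is Feller by \ref{A2}, so the Krylov-Bogoliubov theorem provides an invariant probability measure. Replace $\omega^{p-1}$ by its minimum with a constant, integrate against $\pg$, and let the constant grow. This shows $\pg(\omega^{p-1})\le C$.

Now start the chain either at $\theta_0$ or from $\pg$, and put
\[
Z=\max_{j\le2\gamma^{-\beta}}\big\{\omega(\theta_j)+|f'(\theta_j)|+|G_{j+1}(\theta_j)|\big\}.
\]
Bounding the maximum by a sum gives $\E Z^{p'}\le C\gamma^{-2\beta}$ for every fixed $p'$. Taking $p'$ large, we get $\|Z\|_{4p}\le C\gamma^{-\delta/4}$.

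\emph{Step 2: a pathwise inequality.} For $t>0$ let $V_t(\theta)=\min_y\{f(y)+|\theta-y|^2/(2t)\}$. If $y$ is the minimizer, set $v=v_t(\theta)=(\theta-y)/t=f'(y)$. For any vector $G$,
\begin{gather*}
V_t(\theta-\gamma G)\le V_t(\theta)-\gamma\ps{v}{G}+\frac{\gamma^2}{2t}|G|^2,\\
V_t(\theta)\le V_{t+\gamma}(\theta)+\frac\gamma2|v|^2,\qquad \ps{f'(\theta)}{v}\ge|v|^2 .
\end{gather*}
The first inequality follows by keeping the same $y$. The second follows by bounding $f$ below by its tangent at $y$ in the definition of $V_{t+\gamma}$. The third is the monotonicity of $f'$. Similarly, the tangent at $\theta$ gives $f\le V_\gamma+\gamma|f'|^2/2$, and the choice $y=0$ gives $V_t(\theta)\le|\theta|^2/(2t)$.

Fix $k\in[\gamma^{-2},2\gamma^{-\beta}]$, and let $t_j=\gamma(k-j+1)$ and $v_j=v_{t_{j+1}}(\theta_j)$. For $j<k$,
\[
V_{t_{j+1}}(\theta_{j+1})\le V_{t_j}(\theta_j)-\frac\gamma2|v_j|^2-\gamma\ps{v_j}{\varepsilon_{j+1}(\theta_j)}+\frac{\gamma Z^2}{2(k-j)} .
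\]
Set $\mathsf M=-\sum_{j<k}\ps{v_j}{\varepsilon_{j+1}(\theta_j)}$ and $\mathsf Q=\sum_{j<k}|v_j|^2$. Summing over $j$ and using $k\ge\gamma^{-2}$ yields
\begin{equation}\label{eq:path}
f(\theta_k)/\gamma\le(2+\log k)Z^2+\mathsf M-\mathsf Q/2 .
\end{equation}

\emph{Step 3: the martingale term.} For $a>0$, multiply the $j$-th term of $\mathsf M$ by the predictable indicator of $\{\sum_{i\le j}|v_i|^2\le a\}$. The resulting martingale has quadratic variation at most $aZ^2$, and its final value is $\mathsf M$ on $\{\mathsf Q\le a\}$. The Burkholder and Markov inequalities give
\[
\mathbb P(\mathsf M>a/4,\ \mathsf Q\le a)\le Ca^{-2p}\,\E Z^{4p}.
\]
If $\mathsf M-\mathsf Q/2>x>0$ and $l\ge0$ is the least integer with $\mathsf Q\le2^lx$, then $\mathsf M>2^lx/4$. Summing over $l$ gives $\mathbb P(\mathsf M-\mathsf Q/2>x)\le Cx^{-2p}\E Z^{4p}$. Hence $\|(\mathsf M-\mathsf Q/2)_+\|_p\le C\|Z\|_{4p}^2$, and both claims follow from \eqref{eq:path}.
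\end{proof}

\paragraph{Rescaling}
Suppose that $f$ has finite type, and put
\[
N=2K,\qquad \eta=\gamma^{1/N},\qquad w_i=N/m_i,\qquad D_\eta x=\sum_{i=1}^r\eta^{w_i}x_i .
\]
The $w_i$ are integers, with $N/2\ge w_1>\dots>w_r\ge1$. A polynomial $Q$ has \emph{weight} $j$ if $Q(D_tx)=t^jQ(x)$ for all real $t$. We write $\nabla_i$ for the gradient in $x_i$.

\begin{lemma}[after Schulz \cite{Schulz}]\label{lem:schulz}
Assume \ref{A1} and finite type. The Taylor series of $f$ at $0$ has no term of weight less than $N$. Its part $P$ of weight $N$ is convex, and $P(x)\ge c|x|^2-C$. If $m_1=2$, then $\nabla_1P(x)=Hx_1$ with $H$ positive definite on $E_1$. Moreover, for small $\gamma$ and all $\theta$, $|D_\eta^{-1}\theta|\le1+Cf(\theta)/\gamma$.
\end{lemma}

A proof is included in Section~\ref{sec:prelim}. Let $X_k=D_\eta^{-1}\theta_k$, let $\tilde R_\eta$ be the kernel of this chain, and let $\tilde\pi_\eta$ be the image of $\pg$ under $D_\eta^{-1}$. By Proposition~\ref{prop:mom} and Lemma~\ref{lem:schulz}, for all fixed $q,\delta>0$,
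\begin{equation}\label{eq:momX}
\tilde\pi_\eta(\omega^q)\le C\gamma^{-\delta},\qquad \E\,\omega(X_k)^q\le C\gamma^{-\delta}\quad\text{for }\gamma^{-2}\le k\le2\gamma^{-\beta}.
\end{equation}

\subsection{Expansion of $\pg$ for small step-sizes}

\begin{theorem}\label{th:main}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}
\item[(a)] If $f$ has finite type, then for every test function $g$ there are numbers $c_j(g)$ such that, for every $J\ge1$,
\[
\pg(g)=g(\ts)+\sum_{j=1}^{J-1}c_j(g)\gamma^{j/K}+O(\gamma^{J/K})\qquad\text{as }\gamma\to0 .
\]
Any positive integer that can replace $K$ in this statement is a multiple of $K$.
\item[(b)] If $f$ does not have finite type, then $\pg(|\theta-\ts|^2)\to0$, while $\gamma^{-a}\pg(|\theta-\ts|^2)\to\infty$ for every $a>0$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proofmain}. Within the class \ref{A1}--\ref{A4}, expansions in powers of $\gamma$ therefore exist for all test functions if and only if $f$ has finite type. Integer powers suffice if and only if $f''(\ts)$ is invertible. The coefficients are given by \eqref{eq:rec} and \eqref{eq:coef} below, and each depends only on finitely many derivatives of $g$, $f$ and the $M_l$ at $\ts$.

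\subsection{Averaged iterates and extrapolation}

Consider the tail average $\bar\theta_n^{(\gamma)}=n^{-1}\sum_{k=n}^{2n-1}\theta_k^{(\gamma)}$.

\begin{theorem}\label{th:avg}
Assume \ref{A1}--\ref{A4} and finite type. Fix $\theta_0\in\R^d$ and $\beta\ge2$. For small $\gamma$ and all integers $n\in[\gamma^{-2},\gamma^{-\beta}]$,
\[
\E\big|\bar\theta_n^{(\gamma)}-\tav\big|^2\le\frac{C}{n\,\gamma^{2-4/m}} .
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofavg}. When $m>2$ the bound improves as $\gamma$ grows, because a larger step-size moves the iterates to a region where $f$ is more curved. The price is a larger bias, which Theorem~\ref{th:main} allows us to remove.

For a finite set $\Lambda\subset(0,\infty)$, the classical Richardson weights \cite{SB} are defined by
\[
\sum_{l=0}^{\#\Lambda}\lambda_lz^l=\prod_{a\in\Lambda}\frac{z-2^{-a}}{1-2^{-a}} .
\]
They satisfy $\sum_l\lambda_l=1$, and $\sum_l\lambda_l(2^{-l}\gamma)^a=0$ for $a\in\Lambda$. Given $\delta\in(0,1/2)$ and $n\ge3$, we take
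\[
q_n=\lfloor(\log n)^{1/3}\rfloor,\qquad \Lambda=\{j/j':1\le j,j'\le q_n\},\qquad \gamma_l=2^{-l}n^{-\delta},\qquad \hat\theta_n=\sum_l\lambda_l\bar\theta_n^{(\gamma_l)} .
\]
This estimator runs at most $1+(\log n)^{2/3}$ recursions on the same fields $G_1,\dots,G_{2n}$. Its definition involves only $n$, $\delta$ and $\theta_0$.

\begin{corollary}\label{cor:rr}
Assume \ref{A1}--\ref{A4} and finite type. For every $\theta_0$, $\|\hat\theta_n-\ts\|_2=O(n^{-1/2+\delta})$ as $n\to\infty$.
\end{corollary}

\begin{proof}
For $a\in\Lambda$ we have $1-2^{-a}\ge1/(2q_n)$. Hence $\sum_l|\lambda_l|\le(4q_n)^{q_n^2}=n^{o(1)}$. Also $n^{-\delta-o(1)}\le\gamma_l\le n^{-\delta}$, uniformly in $l$. For large $n$, Theorem~\ref{th:avg} thus applies to every $\gamma_l$ with $\beta=1/\delta$, and
\[
\Big\|\hat\theta_n-\sum_l\lambda_l\bar\theta_{\gamma_l}\Big\|_2\le n^{-1/2+\delta(1-2/m)+o(1)}=O(n^{-1/2+\delta}).
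\]
Fix an integer $J\ge K/\delta$. Once $q_n\ge J$, the set $\Lambda$ contains $j/K$ for all $1\le j<J$. By \eqref{eq:bias}, $|\sum_l\lambda_l\bar\theta_{\gamma_l}-\ts|\le n^{-\delta J/K+o(1)}\le n^{-1+o(1)}$.
\end{proof}

\subsection{Continuous interpretation and correctors}\label{sec:corr}

Throughout this subsection we assume \ref{A1}--\ref{A4} and finite type. The rescaled chain satisfies
\begin{equation}\label{eq:X}
X_{k+1}=X_k-S_\eta G_{k+1}(D_\eta X_k),\qquad S_\eta x=\sum_is_ix_i,\qquad s_i=\eta^{N-w_i}=\gamma^{1-1/m_i}.
\end{equation}
Its $i$-th block moves on the time scale $s_i^{-2}$, and $s_1\gg\dots\gg s_r$. Let $\cC_i$ be the diagonal block of $\cC(0)$ on $E_i$. If $m_i>2$, then $E_i\subset\ker f''(0)$, so $\cC_i$ is positive definite by \ref{A4}. Define
\[
\cA_iu=-\ps{\nabla_iP}{\nabla_iu}+\tfrac12\tr(\cC_i\nabla_i^2u),\qquad \cS_i=\cS(E_i\oplus\dots\oplus E_r).
\]
We regard $\cS_i$ as the set of functions in $\cS(\R^d)$ that do not depend on the faster blocks $x_1,\dots,x_{i-1}$. The next two results are proved in Section~\ref{sec:proofhier}.

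\begin{proposition}\label{prop:hier}
There is a probability measure $\nu$ on $\R^d$, with all moments finite, such that:
\begin{enumerate}
\item[(a)] $\nu(\cA_iu)=0$ for all $i$ and all $u\in\cS_i$;
\item[(b)] every $\phi\in\cS(\R^d)$ can be written $\phi=\nu(\phi)-\sum_i\cA_iu_i$ with $u_i\in\cS_i$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:kernel}
There are differential operators $\cA_{i,j}$ with polynomial coefficients, with $\cA_{i,0}=\cA_i$, such that for all $u\in\cS_i$ and $J\ge1$,
\[
s_i^{-2}(\tilde R_\eta u-u)=\sum_{j<J}\eta^j\cA_{i,j}u+\Op(\eta^J).
\]
With $\tau=D_{-1}$, they satisfy $\cA_{i,j}(u\circ\tau)=(-1)^j(\cA_{i,j}u)\circ\tau$ for $u\in\cS_i$.
\end{lemma}

Given $\phi\in\cS(\R^d)$, set $\phi_0=\phi$. Using Proposition~\ref{prop:hier}(b), define successively $u_{j,i}\in\cS_i$ and $\phi_{j+1}\in\cS(\R^d)$ by
\begin{equation}\label{eq:rec}
-\sum_i\cA_iu_{j,i}=\phi_j-\nu(\phi_j),\qquad \phi_{j+1}=\sum_{l=0}^{j}\sum_i\cA_{i,j+1-l}\,u_{l,i}.
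\end{equation}
Let $\ell_j(\phi)=\nu(\phi_j)$.

\begin{proposition}\label{prop:corr}
For every $J\ge1$, the function $\Psi=\sum_{j<J}\eta^j\sum_is_i^{-2}u_{j,i}$ satisfies
\begin{equation}\label{eq:corr}
\Psi-\tilde R_\eta\Psi=\phi-\sum_{j<J}\eta^j\ell_j(\phi)+\Op(\eta^J).
\end{equation}
Consequently,
\begin{equation}\label{eq:resc}
\tilde\pi_\eta(\phi)=\sum_{j<J}\eta^j\ell_j(\phi)+O(\eta^J).
\end{equation}
\end{proposition}

\begin{proof}
Expand $\Psi-\tilde R_\eta\Psi$ with Lemma~\ref{lem:kernel}. By \eqref{eq:rec}, the coefficient of $\eta^0$ is $\phi-\nu(\phi)$. For $1\le j<J$, the coefficient of $\eta^j$ is $(\phi_j-\nu(\phi_j))-\phi_j=-\ell_j(\phi)$. This proves \eqref{eq:corr}. Now write \eqref{eq:corr} at order $J+1$ and integrate it against $\tilde\pi_\eta$. The left side has integral zero, and the remainder has integral $O(\eta^J)$ by \eqref{eq:momX} with $\delta=1/N$.
\end{proof}

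By \eqref{eq:resc}, the numbers $\ell_j(\phi)$ do not depend on which solutions are chosen in \eqref{eq:rec}.

\subsection{Discussion}

\paragraph{Gradient flow corrector}
The weak error expansion of \cite{DDB} uses $\int_0^\infty\{g(\varphi_t(\theta))-g(\ts)\}\,\mathrm dt$, where $\varphi_t$ is the gradient flow. At a quartic minimum the flow decays like $t^{-1/2}$, so this integral diverges already for $g(\theta)=\theta$. The noise can then no longer be treated as a perturbation, and it has to be part of the leading operator.

\paragraph{Multiscale corrector}
When $r>1$ there is no single leading operator, since the blocks move at different speeds. We give each block its own corrector, which is constant in the faster blocks. With this restriction, correlations of the noise between blocks and all discretization errors gain at least one power of $\eta$, so they can be removed recursively. The recursion can go on indefinitely only if each step preserves smoothness and polynomial growth. Convexity ensures this. An averaged drift need not be a gradient, but it remains \emph{monotone} (Lemma~\ref{lem:poisson}), and monotonicity makes mixing times polynomial in the frozen variables.

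\section{Examples}\label{sec:ex}

\paragraph{A single order of flatness}
Let $r=1$. Then $\eta=\gamma^{1/m}$, and $\nu$ is the invariant law of the diffusion with generator $\cA_1$. It is symmetric because $P$ is even. Let $u:\R^d\to\R^d$ solve $-\cA_1u(x)=x$, and let $Q$ be the Taylor term of $f$ of degree $m+1$. Reading $\cA_{1,1}$ from \eqref{eq:taylor} below gives
\[
\tav=\ts+\gamma^{2/m}\Delta+O(\gamma^{4/m}),\qquad \Delta=\int\Big\{-u'(x)Q'(x)+\tfrac12u''(x)[\cC'(0)x]\Big\}\nu(\mathrm dx).
\]
For $m=2$, the operator $\cA_{1,1}$ also has a third-order term. It does not contribute, because $u(x)=H^{-1}x$ with $H=f''(0)$. We then find $\Delta=-\frac12H^{-1}f'''(0)\Sigma$, where $H\Sigma+\Sigma H=\cC(0)$. This is the coefficient that results from the proof of \cite[Theorem 4]{DDB}. (The statement in the arXiv version omits the factor $-1/2$.)

In dimension one, write $f(\theta)=a\theta^m+b\theta^{m+1}+\cdots$ and $\sigma^2=\cC(0)>0$. Then $\nu$ has density proportional to $e^{-2ax^m/\sigma^2}$. Integrating $-\cA_1u=x$ against $x^{m+1}$, and using $\nu(\cA_1x^4)=0$, gives
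\[
\frac{(m+1)\sigma^2}{2}\,\nu(x^mu')=\nu(x^{m+2})=\frac{3\sigma^2}{2am}\,\nu(x^2).
\]
Since $\frac{\sigma^2}2u''=amx^{m-1}u'-x$, we obtain
\[
\Delta=-\Big(\frac{3b}{am}+\frac{m-2}{m+1}\,\frac{\cC'(0)}{\sigma^2}\Big)\Big(\frac{\sigma^2}{2a}\Big)^{2/m}\frac{\Gamma(3/m)}{\Gamma(1/m)} .
\]
For $m>2$, the combination $2\tav-\bar\theta_{2\gamma}$ keeps the term $(2-2^{2/m})\gamma^{2/m}\Delta$.

\paragraph{A bias as large as the fluctuations}
In the previous case the bias is at most of the order of the square of the fluctuation scale $\gamma^{1/m}$. In general, \eqref{eq:resc} gives only $\tav-\ts=\gamma^{1/m}(\nu(x_r)+o(1))$, and $\nu(x_r)$ can be nonzero. On $\R^2$, let
\[
\rho=x^4+y^6,\qquad P(x,y)=\rho^3+\tfrac12x^6y^9 .
\]
Since $|x^6y^9|\le\rho^3/8$, this polynomial is positive away from $0$. To check convexity in a direction $(a,b)$, put $U=xa$ and $V=y^2b$. The second derivative of $\rho^3$ is at least $\rho^2(36U^2+90V^2)$. That of $x^6y^9$ satisfies
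\[
|30x^2y^9U^2+108x^4y^6UV+72x^6y^3V^2|\le\rho^2(44U^2+86V^2).
\]
Thus $P$ is convex. Let $f(\theta)=\chi(\theta)P(\theta)+\lambda(|\theta|-1)_+^2$, where $\chi$ is smooth, compactly supported, and equal to $1$ for $|\theta|\le2$. For large $\lambda$, $f$ is convex with a Lipschitz gradient. With additive standard Gaussian noise, \ref{A1}--\ref{A4} hold and $(m_1,m_2)=(12,18)$.

By integration by parts, the probability measure with density proportional to $e^{-2P}$ satisfies Proposition~\ref{prop:hier}(a). By part (b), it equals $\nu$. Since $P(x,y)>P(x,-y)$ for $x\ne0$ and $y>0$, we get $\nu(y)<0$. So the bias has exact order $\gamma^{1/18}$, the same as the standard deviation of $\pg$. Here averaging without extrapolation does not improve the order of the error in $\gamma$.

\section{Conclusion}

For smooth convex objectives whose flat directions receive noise, finite type is the exact condition for stationary expectations of SGD to expand in powers of the step-size. The exponents are rational, which allows one extrapolation scheme to reach a nearly parametric rate on all such problems. We leave open (a) the case where the noise degenerates in a flat direction, (b) Markovian noise, and (c) the number of derivatives and moments needed for a given order.

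\section{Postponed proofs}

\subsection{On the assumptions on the noise}\label{sec:noise}

Suppose, as in \cite{DDB}, that $G_1$ is almost surely $L$-co-coercive, that is, $|G_1(\theta)-G_1(\theta')|^2\le L\ps{G_1(\theta)-G_1(\theta')}{\theta-\theta'}$. Then $G_1$ is $L$-Lipschitz, and for $p\ge2$,
\[
|G_1(\theta)-G_1(0)|^p\le L^{p-1}|\theta|^{p-2}\ps{G_1(\theta)-G_1(0)}{\theta}.
\]
Taking expectations gives the bound in \ref{A2} whenever $G_1(0)$ has all moments.

\subsection{Preliminary results}\label{sec:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:schulz}]
Let $F_\eta(x)=\eta^{-N}f(D_\eta x)$. By convexity,
\[
0\le F_\eta(x)\le r^{-1}\sum_i\eta^{-N}f(r\eta^{w_i}x_i),
\]
which stays bounded as $\eta\to0$ because $x_i\in W_{m_i}$. So all Taylor terms of weight less than $N$ vanish, and $F_\eta\to P$ locally uniformly. In particular $P$ is convex and nonnegative.

The zero set of $P$ is convex and contains $0$. If it contains $x$, then the polynomial $t\mapsto P(tx)$ vanishes on $[0,1]$, hence on $\R$. The zero set is therefore a linear subspace. It is invariant under $D_2$, whose eigenspaces are the $E_i$. If it were nontrivial, it would contain a nonzero vector $v$ of some $E_i$. But $P(v)=\lim_{t\to0}t^{-m_i}f(tv)>0$, since $v\notin W_{m_i+1}$. So $P>0$ away from $0$, and by homogeneity $P(x)\ge c\sum_i|x_i|^{m_i}\ge c(|x|^2-r)$.

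For small $\eta$ we have $F_\eta\ge c$ on the unit sphere. By convexity, $F_\eta(x)\ge c|x|$ for $|x|\ge1$, which is the last claim of the lemma.

Finally let $m_1=2$, so that $w_1=N/2$, and write $y=(x_2,\dots,x_r)$. Then
\[
P=\tfrac12\ps{x_1}{Hx_1}+\ps{x_1}{\kappa(y)}+P(0,y),
\]
where $H$ is positive definite and $\kappa$ has weight $N/2$. The Hessian in $y$ is affine in $x_1$ and nonnegative for all $x_1$, so $\kappa''=0$. As every coordinate of $y$ has weight less than $N/2$, it follows that $\kappa=0$.
\end{proof}

Call a vector field $b$ on a Euclidean space \emph{admissible} if its components are in $\cS$ and, for all $z,z'$,
\begin{equation}\label{eq:adm}
\ps{b(z)-b(z')}{z-z'}\ge0,\qquad \ps{b(z)}{z}\ge c|z|^2-C .
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $b=(b_E,b_F)$ be admissible on $E\times F$, where $F=\{0\}$ is allowed, and let $\Sigma$ be a nonnegative symmetric matrix on $E$. Suppose that $\Sigma$ is invertible, or that $b_E(x,y)=Hx$ with $H$ positive definite. For $y\in F$, the diffusion on $E$ with generator
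\[
\cB_y=-\ps{b_E(\cdot,y)}{\nabla_x}+\tfrac12\tr(\Sigma\nabla_x^2)
\]
has a unique invariant probability measure $\mu_y$, which has all moments. Let $\Pi\phi(y)=\mu_y(\phi(\cdot,y))$.
\begin{enumerate}
\item[(a)] If $\phi\in\cS(E\times F)$, then $\Pi\phi\in\cS(F)$, and there is $u\in\cS(E\times F)$ with $-\cB_yu(\cdot,y)=\phi(\cdot,y)-\Pi\phi(y)$ for all $y$.
\item[(b)] The field $\Pi b_F$ is admissible on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b_E=Hx$, the diffusion is an Ornstein-Uhlenbeck process, and $\mu_y=\mu$ is a possibly degenerate Gaussian measure. Let $Y_t$ be this process started at $0$, and let $Y'\sim\mu$ be independent of it. Take
\[
u(x,y)=\int_0^\infty\E\big[\phi(e^{-tH}x+Y_t,y)-\phi(e^{-tH}Y'+Y_t,y)\big]\mathrm dt .
\]
The integrand and each of its derivatives are bounded by $e^{-ct}$ times a polynomial in $(x,y)$, which gives (a). In Steps 1 to 4 we suppose that $\Sigma$ is invertible. We write $T_t$ for the semigroup generated by $\cB_y$. Constants do not depend on $y$.

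\emph{Step 1: moments.} Let $z=(x,y)$. Apply the first inequality of \eqref{eq:adm} with $z'=(0,2y)$, and add the second. This gives
\[
2\ps{b_E(z)}{x}\ge c|z|^2-C-|b(0,2y)|\,|z|\ge\tfrac c2|x|^2-C\omega(y)^q .
\]
Hence $\cB_y\omega^p\le-c\omega^p+C\omega(y)^q$ for each $p\ge2$, with constants depending on $p$. So the diffusion does not explode. It is Feller, since by monotonicity two solutions driven by the same Brownian motion never move apart. It therefore has an invariant probability measure $\mu_y$, and
\begin{equation}\label{eq:momdiff}
T_t\omega^p(x)\le\omega(x)^p+C\omega(y)^q,\qquad \mu_y(\omega^p)\le C\omega(y)^q .
\end{equation}

\emph{Step 2: mixing.} Fix $x,x'\in E$ and $t,\varrho>0$, and let $\kappa=|x-x'|/t$. Let $Y$ be the diffusion started at $x$. Let $Y'$ start at $x'$, with the same Brownian motion and the additional drift $\kappa(Y-Y')/\max(|Y-Y'|,\varrho)$. By monotonicity, $|Y-Y'|$ is nonincreasing, and it decreases at speed at least $\kappa$ while it exceeds $\varrho$. Thus $|Y_t-Y_t'|\le\varrho$.

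The additional drift has norm at most $\kappa$. By Girsanov's theorem and Pinsker's inequality, the law of $Y'_t$ is within $C\kappa\sqrt t$ of $T_t(x',\cdot)$ in total variation. Testing against bounded Lipschitz functions and letting $\varrho\to0$, we obtain
\[
\|T_t(x,\cdot)-T_t(x',\cdot)\|_{\mathrm{TV}}\le C|x-x'|\,t^{-1/2}.
\]
In particular $\mu_y$ is unique. Integrate over $x'\sim\mu_y$, and use the Cauchy-Schwarz inequality with \eqref{eq:momdiff}. For $|\psi|\le\omega^p$, this gives
\[
|T_t\psi(x)-\mu_y(\psi)|\le C(1+t)^{-1/4}\omega(y)^q\omega(x)^{p+1}.
\]
Since $T_t-\mu_y=(T_{t/8}-\mu_y)^8$ as operators, eight applications of this bound yield
\begin{equation}\label{eq:mix}
|T_t\psi(x)-\mu_y(\psi)|\le C(1+t)^{-2}\omega(y)^q\omega(x)^{p+8}.
\end{equation}

\emph{Step 3: the equation for fixed $y$.} For $\psi\in\cS(E)$, let $v=\int_0^\infty(T_t\psi-\mu_y(\psi))\,\mathrm dt$. By \eqref{eq:momdiff} and \eqref{eq:mix}, $v$ is continuous and polynomially bounded. By the Markov property, $v(Y_t)+\int_0^t(\psi(Y_s)-\mu_y(\psi))\,\mathrm ds$ is a martingale. Stopping it at the exit time of a ball identifies $v$ with the classical solution of the Dirichlet problem with boundary values $v$. So $v$ is smooth, and $-\cB_yv=\psi-\mu_y(\psi)$. Put $U_y\psi=v-v(0)$.

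We use the interior Schauder estimates \cite[Chapter 6]{GT} in the following form. Let $k\ge1$ and suppose that $\frac12\tr(\Sigma\nabla^2w)-\ps{a}{\nabla w}=g$ in the unit ball. Then the derivatives of $w$ at $0$ of order at most $k$ are bounded by $C(\sup|w|+\|g\|_{C^k})$, where $C$ depends only on $k$, $\Sigma$ and a bound on $\|a\|_{C^k}$.

Apply this to $w(\xi)=v(x+\varrho\xi)$ with $\varrho=\omega(x,y)^{-q}$. The rescaled drift is $a(\xi)=\varrho\, b_E(x+\varrho\xi,y)$. For $q$ large, it is bounded in $C^k$ uniformly in $(x,y)$. Write $[\psi]_{k,p}=\max_{j\le k}\sup\omega^{-p}|\psi^{(j)}|$. We conclude that for all $k\ge1$ and $p$, there are $q$ and $C$ such that
\begin{equation}\label{eq:tame}
|\mu_y(\psi)|+[U_y\psi]_{k,q}\le C\omega(y)^q[\psi]_{k,p}.
\end{equation}

The solution is unique in the following sense. If $w\in\cS(E)$, $w(0)=0$ and $-\cB_yw=\psi-a$ for a constant $a$, then $a=\mu_y(\psi)$ and $w=U_y\psi$. Indeed, It\^o's formula gives $\mu_y(\cB_yw)=0$, which identifies $a$. It also shows that $w-U_y\psi$ is fixed by $T_t$, so this function is constant by \eqref{eq:mix}.

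\emph{Step 4: dependence on $y$.} Let $\mathcal T_l$ be the set of functions on $E\times F$ whose derivatives of any order in $x$, and of order at most $l$ in $y$, exist, are continuous and grow at most polynomially. Say that $\psi_n\to\psi$ in $\cS(E)$ if for every $k$ there is $p$ with $[\psi_n-\psi]_{k,p}\to0$. By \eqref{eq:tame}, $U_y$ and $\mu_y$ preserve this convergence. If $\phi\in\mathcal T_0$, then $y\mapsto\phi_y=\phi(\cdot,y)$ is continuous in this sense. If $\phi\in\mathcal T_1$, its difference quotients in $y$ converge in this sense. Both facts follow from locally uniform convergence, by taking $p$ larger than the growth exponents.

Let $\phi\in\mathcal T_0$ and $u_y=U_y\phi_y$. Subtract the equations at $y'$ and $y$. By uniqueness,
\begin{equation}\label{eq:res}
u_{y'}-u_y=U_y\psi_{y,y'},\qquad \Pi\phi(y')-\Pi\phi(y)=\mu_y(\psi_{y,y'}),
\end{equation}
where
\[
\psi_{y,y'}=\phi_{y'}-\phi_y-\ps{b_E(\cdot,y')-b_E(\cdot,y)}{\nabla_xu_{y'}} .
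\]
By \eqref{eq:tame}, $\psi_{y,y'}\to0$ as $y'\to y$. So $y\mapsto u_y$ is continuous in $\cS(E)$, and $u,\Pi\phi\in\mathcal T_0$. If $\phi\in\mathcal T_1$, we may divide \eqref{eq:res} by the increment of one coordinate of $y$ and pass to the limit. For the corresponding partial derivative $\partial$, this gives
\[
\partial u_y=U_y\big(\partial\phi_y-\ps{\partial b_E}{\nabla_xu_y}\big),\qquad \partial\,\Pi\phi=\Pi\big(\partial\phi-\ps{\partial b_E}{\nabla_xu}\big).
\]
Suppose that the maps $\phi\mapsto u$ and $\Pi$ preserve $\mathcal T_l$, and let $\phi\in\mathcal T_{l+1}$. The expression in parentheses is in $\mathcal T_l$, so $u,\Pi\phi\in\mathcal T_{l+1}$. Induction on $l$ proves (a).

\emph{Step 5: proof of (b), in both cases.} Let $Y$ and $Y'$ be stationary diffusions with parameters $y$ and $y'$, driven by the same Brownian motion. Monotonicity of $b$ gives
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}|Y_t-Y'_t|^2&=-\ps{b_E(Y_t,y)-b_E(Y_t',y')}{Y_t-Y_t'}\\
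&\le\ps{b_F(Y_t,y)-b_F(Y_t',y')}{y-y'} .
\end{align*}
At every time, the right side has expectation $\ps{\Pi b_F(y)-\Pi b_F(y')}{y-y'}$. This number is nonnegative, since otherwise $\E|Y_t-Y'_t|^2$ would become negative. Next, $\mu_y(\cB_y|x|^2)=0$ gives $\mu_y(\ps{b_E}{x})=\frac12\tr\Sigma$. Integrating the second inequality of \eqref{eq:adm} then yields $\ps{\Pi b_F(y)}{y}\ge c|y|^2-C-\frac12\tr\Sigma$. The components of $\Pi b_F$ are in $\cS(F)$ by (a).
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:hier} and Lemma~\ref{lem:kernel}}\label{sec:proofhier}

\begin{proof}[Proof of Proposition~\ref{prop:hier}]
The field $b^1=P'$ is admissible by Lemma~\ref{lem:schulz}, since $\ps{P'(x)}{x}\ge P(x)$. Given an admissible field $b^i$ on $E_i\oplus\dots\oplus E_r$, apply Lemma~\ref{lem:poisson} with $E=E_i$, $F=E_{i+1}\oplus\dots\oplus E_r$ and $\Sigma=\cC_i$. Its hypothesis holds by \ref{A4} if $m_i>2$. If $m_i=2$, then $i=1$ and it holds by Lemma~\ref{lem:schulz}. We obtain a generator $\cB_i$, an averaging operator $\Pi_i:\cS_i\to\cS_{i+1}$ (with $\cS_{r+1}=\R$), and the next admissible field $b^{i+1}=\Pi_ib^i_F$.

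Let $\Pi_{<i}=\Pi_{i-1}\cdots\Pi_1$, with $\Pi_{<1}$ the identity. Let $\nu(\phi)=\Pi_r\cdots\Pi_1\phi$, which defines a probability measure with all moments. The operator $\Pi_{<i}$ commutes with multiplication by elements of $\cS_i$, and the $E_i$-component of $b^i$ is $\Pi_{<i}\nabla_iP$. Therefore
\[
\Pi_{<i}\cA_iu=\cB_iu\qquad\text{for }u\in\cS_i .
\]
Since $\Pi_i\cB_iu=0$, part (a) follows.

For (b), we go from the slowest block to the fastest. The function $\psi_r=\phi-\nu(\phi)$ satisfies $\Pi_r\Pi_{<r}\psi_r=0$. Suppose that $\psi_i\in\cS(\R^d)$ satisfies $\Pi_i\Pi_{<i}\psi_i=0$. Lemma~\ref{lem:poisson} gives $u_i\in\cS_i$ with $-\cB_iu_i=\Pi_{<i}\psi_i$. Then $\psi_{i-1}=\psi_i+\cA_iu_i$ satisfies $\Pi_{<i}\psi_{i-1}=0$, so the construction continues. It ends with $\psi_0=0$, which is (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
For $\eta\le1$, both $S_\eta$ and $D_\eta$ have operator norm at most $\eta$. Let $T=J+2N$. By \eqref{eq:X}, Taylor's formula and \eqref{eq:growth},
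\begin{equation}\label{eq:taylor}
\tilde R_\eta u(x)-u(x)=\sum_{l=1}^{T-1}\frac{(-1)^l}{l!}\,u^{(l)}(x)\big[S_\eta^{\otimes l}M_l(D_\eta x)\big]+\Op(\eta^T).
\end{equation}
For $l<T$, the function $M_l$ differs from its Taylor polynomial of degree $T-1$ by at most $C|\theta|^T$ on all of $\R^d$. Near $0$ this follows from \ref{A3}, and elsewhere from $|M_l|\le C\omega^l$. We may thus replace each $M_l$ in \eqref{eq:taylor} by this polynomial. The sum becomes $L(\eta)u$, where $L(\eta)$ is a polynomial in $\eta$ whose coefficients are differential operators with polynomial coefficients. Those of degree less than $T$ in $\eta$ do not change when $T$ increases.

Since $N$ is even, $S_{-\eta}=\tau S_\eta$. Also $D_{-\eta}=D_\eta\tau$ and $\tau^2=I$. Hence
\begin{equation}\label{eq:sym}
L(-\eta)(u\circ\tau)=(L(\eta)u)\circ\tau .
\end{equation}

Now let $u\in\cS_i$. Only blocks with index $i'\ge i$ occur in \eqref{eq:taylor}, and $s_{i'}\le\eta s_i$ for $i'>i$. By Lemma~\ref{lem:schulz}, $\nabla_{i'}f(D_\eta x)=s_{i'}(\nabla_{i'}P(x)+\Op(\eta))$. As $M_1=f'$, the term $l=1$ is
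\[
-s_i^2\ps{\nabla_iP}{\nabla_iu}+\Op(\eta s_i^2).
\]
As $M_2(0)=\cC(0)$, the term $l=2$ is $\frac12s_i^2\tr(\cC_i\nabla_i^2u)+\Op(\eta s_i^2)$. The terms $l\ge3$ are $\Op(s_i^3)$. So $s_i^{-2}L(\eta)u$ is a polynomial in $\eta$ with constant term $\cA_iu$, and its coefficients define the $\cA_{i,j}$. The remainder is $\Op(\eta^J)$ because $s_i^{-2}\eta^T\le\eta^J$. Since $s_i^2$ is an even power of $\eta$, the symmetry follows from \eqref{eq:sym}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

\begin{proof}[Proof of (a)]
Let $g_j$ be the part of weight $j$ of the Taylor series of $g$. Since $g$ is smooth near $0$ and grows polynomially,
\[
g(D_\eta x)=\sum_{j\le2J}\eta^jg_j(x)+\Op(\eta^{2J+1}).
\]
By \eqref{eq:momX} and \eqref{eq:resc},
\begin{equation}\label{eq:coef}
\pg(g)=\sum_{k<2J}\eta^k\sum_{j=0}^k\ell_{k-j}(g_j)+O(\eta^{2J}).
\end{equation}
The term $k=0$ is $g(0)$, and $\eta^2=\gamma^{1/K}$. It remains to show that the terms with odd $k$ vanish.

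Say that $\phi$ has parity $e\in\{-1,1\}$ if $\phi\circ\tau=e\phi$. For such a function, compose the identity $\phi=\nu(\phi)-\sum_i\cA_iu_i$ with $\tau$. By Lemma~\ref{lem:kernel}, this gives
\[
e\phi=\nu(\phi)-\sum_i\cA_i(u_i\circ\tau).
\]
Integrating against $\nu$ shows that $\nu(\phi)=0$ if $e=-1$. We may therefore replace $u_i$ by $(u_i+e\,u_i\circ\tau)/2$, which has parity $e$. If this is done at each stage of \eqref{eq:rec}, then $\phi_l$ has parity $(-1)^le$, again by Lemma~\ref{lem:kernel}. So $\ell_l(\phi)=0$ whenever $(-1)^le=-1$. As $g_j$ has parity $(-1)^j$, we get $\ell_{k-j}(g_j)=0$ for odd $k$.

To see that $K$ is optimal, let $m_i>2$. Proposition~\ref{prop:hier}(a) with $u=|x_i|^2$ gives $2\nu(\ps{\nabla_iP}{x_i})=\tr\cC_i>0$, so $\nu(|x_i|^2)>0$. By \eqref{eq:resc}, the test function $g(x)=|x_i|^2$ satisfies $\pg(g)\sim\nu(|x_i|^2)\gamma^{2/m_i}$. An expansion in powers of $\gamma^{1/K'}$ thus forces $m_i/2$ to divide $K'$.
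\end{proof}

\begin{proof}[Proof of (b)]
Outside any neighborhood of $0$, we have $f\ge c\omega$ for some $c>0$. Since $\pg(f^2)\to0$ by Proposition~\ref{prop:mom}, it follows that $\pg(|\theta|^2)\to0$.

Let $v$ be a unit vector in $\bigcap_jW_j$, and fix an integer $k\ge3$. We claim that, on $\R^d$,
\begin{equation}\label{eq:flat}
|\ps{f'}{v}|\le C(f^{1-2/k}+f).
\end{equation}
Away from $0$, this follows from $|f'|\le C\omega$. For $\theta\ne0$ near $0$, put $t=f(\theta)^{1/k}\le1$. On the triangle $\{(a,b):|b|\le a\le1\}$, consider
\[
\varphi(a,b)=f\big((1-ta)\theta+t^2bv\big).
\]
For $a>0$, the argument of $f$ is a convex combination of $\theta$ and $(tb/a)v$. Hence $0\le\varphi\le Ct^k$. The derivatives of $\varphi$ of order $k$ are also $O(t^k)$. So its Taylor polynomial of degree $k-1$ at the origin is $O(t^k)$ on the triangle. By equivalence of norms on polynomials of bounded degree, each coefficient of that polynomial is $O(t^k)$. The coefficient of $b$ is $t^2\ps{f'(\theta)}{v}$, and \eqref{eq:flat} follows.

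Invariance of $\pg$, applied to $\theta\mapsto\ps{v}{\theta}^2$, gives
\[
2\pg\big(\ps{v}{\theta}\ps{f'}{v}\big)=\gamma\,\pg\big(\ps{v}{M_2v}\big)\ge c\gamma .
\]
For the inequality, note that $\ps{v}{M_2v}$ is nonnegative, that it is continuous and positive at $0$ by \ref{A3}--\ref{A4}, and that $\pg$ concentrates at $0$. Now use the Cauchy-Schwarz inequality, \eqref{eq:flat}, Jensen's inequality and Proposition~\ref{prop:mom}. For $\delta\in(0,1)$, we obtain
\[
c\gamma\le C\,\pg(|\theta|^2)^{1/2}\,\gamma^{(1-\delta)(1-2/k)} .
\]
Thus $\pg(|\theta|^2)\ge c\gamma^{2\delta+4/k}$. Since $\delta$ and $k$ are arbitrary, (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:avg}}\label{sec:proofavg}

\begin{proof}
Put $e_n=s_r^{-1}n^{-1/2}$. Since $s_r=\gamma^{1-1/m}$ and $n\ge\gamma^{-2}$, we have $1/n\le e_n\le\gamma^{1/m}$. Fix an integer $J\ge N(\beta+1)$, so that $\eta^J\le\gamma/n$. For $\phi\in\cS(\R^d)$, let $\Psi$ be the corrector of Proposition~\ref{prop:corr}. Summing \eqref{eq:corr} along the chain gives
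\begin{equation}\label{eq:avg}
\frac1n\sum_{k=n}^{2n-1}\phi(X_k)-\tilde\pi_\eta(\phi)=\frac1n\sum_{k=n}^{2n-1}\big\{\Psi(X_{k+1})-\tilde R_\eta\Psi(X_k)\big\}+\frac{\Psi(X_n)-\Psi(X_{2n})}n+\mathcal R_n,
\end{equation}
where $\|\mathcal R_n\|_2\le C/n$ by \eqref{eq:momX} and \eqref{eq:resc}. We have $\Psi=\Op(s_r^{-2})$. By \eqref{eq:momX}, the second term on the right thus has $L^2$ norm at most $C\gamma^{-1/m}e_n^2\le Ce_n$.

The first term on the right is a sum of martingale increments. Taking expectations in \eqref{eq:avg} with $\phi=\omega^q$, and using \eqref{eq:resc}, shows that for every fixed $q$,
\begin{equation}\label{eq:boot}
\frac1n\sum_{k=n}^{2n-1}\E\,\omega(X_k)^q\le C .
\end{equation}

We return to a general $\phi$. The function $u_{j,i}$ depends only on the blocks $i,\dots,r$, which together move by at most $s_i|G_{k+1}(\theta_k)|$ in one step. Its coefficient in $\Psi$ is at most $s_i^{-2}$. The mean value theorem and \eqref{eq:growth} give
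\[
\E\big[|\Psi(X_{k+1})-\Psi(X_k)|^2\,\big|\,X_k\big]\le Cs_r^{-2}\omega(X_k)^q .
\]
This bounds the conditional variance of each martingale increment. By orthogonality and \eqref{eq:boot}, the martingale term in \eqref{eq:avg} has second moment at most $Ce_n^2$. The left side of \eqref{eq:avg} therefore has $L^2$ norm at most $Ce_n$.

Finally, take for $\phi$ the coordinate functions and apply $D_\eta$, whose operator norm is $\gamma^{1/m}$. This yields
\[
\E\big|\bar\theta_n^{(\gamma)}-\tav\big|^2\le C\gamma^{2/m}e_n^2=C\gamma^{4/m-2}/n .\qedhere
\]
\end{proof}

\end{document}
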